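# Precision of Timed Game Abstractions under Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the timed game abstraction of Sloth and Wisniewski can be made arbitrarily precise on finite horizons, uniformly over all switching signals, if any number of partitioning functions may be used. The systems have finitely many smooth vector fields, none of which vanishes on the compact state space.

For pointwise linearly independent vector fields, we prove a dichotomy governed by a recurrence condition. Either fast switching lets every abstraction stall while the system moves, or a fixed number of clocks achieves every precision.

For controllable linear systems near the origin, we obtain a necessary and sufficient spectral test. It assumes generic input values surrounding zero, and either a single input or simple non-real eigenvalues. Each oscillatory mode must lie off the imaginary axis and share its input with a real mode on the same side of that axis, or with a double integrator. Thus an underdamped oscillator fails the test, but passes once a stable first-order lag is added.

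## 1. Introduction

An abstraction replaces a control system by an automaton, so that reachability and timing can be studied by discrete methods. Soundness guarantees that the automaton misses no behavior of the system. It places no limit on spurious behavior, which one hopes to remove by refinement.

Sloth and Wisniewski [1] abstract a system with finitely many controls by a timed game. The state space is cut along level sets of functions that are transversal to all the vector fields. Each function has two clocks, and an extended update map carries them through a change of control. The control may therefore be switched at any moment. The main result of [1] concerns soundness. We ask about precision:

*If any number of functions and levels may be used, for which systems can all runs be kept arbitrarily close to true solutions, whatever the switching signal?*

The closest earlier results concern autonomous systems. Maler and Batt approximate these by timed automata [2]. Complete and refinable abstractions of hyperbolic linear systems are given in [3]. Completeness is characterized in [4, 5], where saddle points are shown to obstruct it for transversal functions. These results involve a single vector field.

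Other abstractions are available for control systems. Incrementally stable switched systems have symbolic models of any precision when switching is sampled [6]. Sampled-data control admits robustly complete abstractions [7], and timed automata have been built from control funnels [8]. To our knowledge, the precision attainable by the construction of [1] has not been studied.

In this paper, a system is called refinable if every precision is attainable on every finite horizon. For smooth vector fields without zeros on a compact state space, we prove three results.

- A system with a common strict Lyapunov function is refinable (Theorem 1).
- If the vector fields are pointwise linearly independent, refinability is equivalent to a recurrence condition. When it holds, the number of clocks need not grow with the precision or the horizon (Theorem 2).
- For controllable linear systems with one input or simple non-real eigenvalues, a spectral condition decides refinability near the origin, for generic input values surrounding zero (Theorem 3 and Corollary 2).

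The last result shows that hyperbolicity and incremental stability, the hypotheses of [3] and [6], do not suffice here. The negative results use arbitrarily fast switching.

Some tools are borrowed. Lemma 2 uses small bumps in the manner of convex integration [9], arranged in boundedly many disjoint families as in Kolmogorov's superposition argument [10]. Lemma 3 is a version of the Conley theory for cone fields of Bernard and Suhr [11]. Lemma 5 relies on Brammer's theorem [12].

Section 2 fixes the setting, and Section 3 recalls the game and defines its precision. Section 4 treats nonlinear systems and Section 5 linear ones. Examples and conclusions follow in Sections 6 and 7.

### 1.1 Notation

We write $\mathbf m=\{1,\dots,m\}$, and $\Lambda\subset\mathbb R^m$ for the simplex of probability vectors. Covectors, including differentials $d\varphi(x)$, are rows. The open ball with center $x$ and radius $s$ is $\mathbb B(x,s)$. Smooth means $C^\infty$.

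## 2. Preliminaries

This section introduces the systems and two quantities attached to a level set.

A control system $\Gamma$ consists of a compact connected set $X\subset\mathbb R^n$ with nonempty interior and smooth vector fields $f_g$, $g\in\mathbf m$, on $\mathbb R^n$. The fields have a common Lipschitz constant $K$ and no zeros in $X$. A switching signal is a piecewise constant function $\sigma$ with values in $\mathbf m$, and its solutions satisfy $\dot x=f_{\sigma(t)}(x)$. For $\lambda\in\Lambda$, put $f_\lambda=\sum_g\lambda_gf_g$.

**Definition 1 (Transversal Function).** A smooth function $\varphi:\mathbb R^n\to\mathbb R$ is *transversal* if, for every $g$, the function $\dot\varphi_g=d\varphi\,f_g$ has no zero in $X$. For $x\in X$, put
$$
M_g(\varphi,x)=\max\{\dot\varphi_g(y)\mid y\in X,\ \varphi(y)=\varphi(x)\},\qquad
D(\varphi,x)=\max_g\big(M_g(\varphi,x)-\dot\varphi_g(x)\big).
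$$

Each $\dot\varphi_g$ has constant sign on $X$, and $D\ge0$. By compactness, $M_g$ and $D$ are upper semicontinuous jointly in $x$ and $\varphi$, where $\varphi$ carries the $C^1$ topology on $X$.

## 3. The Timed Game and Its Precision

We recall the construction of [1], with the tightest time bounds allowed there, and put its clocks in a convenient form.

A *slice-family* is given by a transversal function $\varphi$ and a subdivision of $\varphi(X)$ into finitely many intervals $[b^-,b^+]$ of lengths $\Delta=b^+-b^->0$. Its *slices* are the sets $S=X\cap\varphi^{-1}([b^-,b^+])$, with time bounds
$$
\underline t_{S,g}=\frac{\Delta}{\max_S|\dot\varphi_g|},\qquad
\overline t_{S,g}=\frac{\Delta}{\min_S|\dot\varphi_g|}.
$$
Given finitely many families, a *cell* is a nonempty intersection of one slice from each. Our proofs apply equally if cells are split into connected components. The *mesh* is the largest $\Delta$. The positive results allow any sufficiently fine levels, so by Sard's theorem the level sets can be made to meet transversally, as [1] requires.

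**Definition 2 (Abstraction).** The locations of the game are pairs of a cell and a control $g$. Each family has two clocks $c_1,c_2$. For its current slice $S$, write $\alpha=c_1/\overline t_{S,g}$ and $\beta=c_2/\underline t_{S,g}$.

- **Invariants:** Every family satisfies $\alpha\le1$.
- **Uncontrollable transitions:** The game may move to an adjacent cell. Each family whose slice changes must satisfy $\beta\ge1$ and pass to the next slice in the direction given by the sign of $\dot\varphi_g$. Its clocks are reset to zero.
- **Controllable transitions:** The control may change from $g$ to $g'$ at any time. The pair $(\alpha,\beta)$ is kept if $\dot\varphi_g\dot\varphi_{g'}>0$, and becomes $(1-\beta,1-\alpha)$ otherwise.

The last rule is the update map of [1, Theorem 1]. It can produce negative clock values, which we allow. For each family, define
$$
(L,H)=\begin{cases}(b^-+\alpha\Delta,\ b^-+\beta\Delta)&\text{if }\dot\varphi_g>0,\\ (b^+-\beta\Delta,\ b^+-\alpha\Delta)&\text{if }\dot\varphi_g<0.\end{cases}
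$$
A run may start in any location with $b^-\le L\le H\le b^+$ for every family. This includes the zero valuation of [1], which is the only one used in our negative results.

**Lemma 1.** *The following hold for each family along a run.*

1. *Controllable transitions preserve $L$ and $H$. During a delay, $\dot L=\min_S\dot\varphi_g$ and $\dot H=\max_S\dot\varphi_g$.*
2. *We always have $L\le b^+$ and $H\ge b^-$. Conversely, these inequalities imply the invariant.*
3. *A reset sets $L$ and $H$ to the level crossed. It neither decreases $L$ nor increases $H$.*

*Proof.* Part 1 follows by substitution. If $\dot\varphi_g>0$, the invariant reads $L\le b^+$, the guard reads $H\ge b^+$, and $H$ increases during delays. If $\dot\varphi_g<0$, the invariant reads $H\ge b^-$, the guard reads $L\le b^-$, and $L$ decreases during delays. Parts 2 and 3 follow by induction along the run. ∎

**Definition 3 (Precision).** An abstraction is *$(\varepsilon,T)$-precise* if the following holds for every finite run of duration $t\le T$. For every solution $z$ that starts in the first cell and uses the switching signal of the run, all points of the last cell are within $\varepsilon$ of $z(t)$. The system is *refinable* if it has such an abstraction for all $\varepsilon,T>0$.

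The term refinable is adapted from [3].

## 4. Properties of the Abstraction

We first give an obstruction to refinability and a sufficient condition for it. We then show that, for independent vector fields, one of the two always applies.

### 4.1 An Obstruction

**Definition 4 (Stall).** A pair $(x,\lambda)\in X\times\Lambda$ is a *stall* if $f_\lambda(x)\ne0$ and
$$
\sum_g\lambda_gM_g(\varphi,x)\ge0\quad\text{for every transversal }\varphi. \tag{1}
$$

**Proposition 1.** *Let $(x,\lambda)$ be a stall, and let $z$ solve $\dot z=f_\lambda(z)$ with $z(0)=x$. If $\varepsilon<\max_{0\le t\le T}|z(t)-x|$, then no abstraction is $(\varepsilon,T)$-precise. In particular, $\Gamma$ is not refinable.*

*Proof.* Take any abstraction, and start with zero clocks in a cell containing $x$. After a short positive delay $t_0$, every family has $b^-<L\le H<b^+$. Now switch with period $\theta$, using each control $g$ for time $\lambda_g\theta$ in each period.

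By Lemma 1 and (1), the net change of $H$ over a period is nonnegative. Applying (1) to $-\varphi$ shows that the net change of $L$ is nonpositive. Within a period, both vary by $O(\theta)$. For small $\theta$, the invariants therefore hold forever, and the run may remain in its first cell.

By averaging, the solution from $x$ under this signal tends to $z$ uniformly on $[0,T]$ as $t_0,\theta\to0$. Since the cell contains $x$, precision fails. ∎

**Remark 1.** The period $\theta$ depends on the abstraction. Our negative results therefore make no claim about signals with a prescribed dwell time, or about the strategies in [1] that depend only on the location. The positive results cover all runs, and hence all strategies.

### 4.2 A Sufficient Condition

**Definition 5 (Detection).** A transversal function $\varphi$ *detects* $w\in\mathbb R^n$ at $x$ if $d\varphi(x)w>D(\varphi,x)$. A finite set $\Phi$ of transversal functions is *$\eta$-separating* if, at every $x\in X$, every $w$ with $|w|=\eta$ is detected by some member of $\Phi$.

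Since $D\ge0$, such a set also detects every $w$ with $|w|>\eta$. The vector $w$ stands for an error in velocity. Excluding such errors takes some care, because $[L,H]$ can grow far beyond $[b^-,b^+]$ while a run stays in one slice.

**Proposition 2.** *Let $\Phi$ be $\eta$-separating, and let $\varepsilon>\eta Te^{KT}$. There are $(n+1)|\Phi|$ transversal functions such that every abstraction built from them with sufficiently small mesh is $(\varepsilon,T)$-precise.*

*Proof.* **The functions.** Replace each $\varphi\in\Phi$ by the *group*
$$\varphi,\quad \varphi+cx_1,\quad\dots,\quad\varphi+cx_n .$$
By semicontinuity and compactness, we can fix $c>0$ so small that all these functions are transversal and the following holds.

(∗) For every $x\in X$ and $|w|\ge\eta$, there is a group all of whose members detect $w$ at $x$.

Each coordinate $x_i$ is a linear combination of the members of any one group.

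**An estimate for runs.** Let $h$ be the mesh. Consider two moments of a run, at times $s\le t$, and points $x,x'$ of the cells then occupied. Suppose that the first moment is initial or immediately follows a reset of the family of $\varphi$. Then $H\le\varphi(x)+h$ at the first moment, and $H\ge\varphi(x')-h$ at the second. Lemma 1 gives
$$
\varphi(x')-\varphi(x)\le2h+\int_s^t\max_{S(t')}\dot\varphi_{\sigma(t')}\,dt', \tag{2}
$$
where $S(t')$ is the current slice. A corresponding lower bound follows from $L$.

For an arbitrary first moment, apply these bounds from the first intervening reset. If there is none, then $|\varphi(x')-\varphi(x)|\le h$. Recovering the coordinates from one group, we obtain
$$
|x'-x|\le C(h+t-s), \tag{3}
$$
with $C$ independent of the levels and the run.

**Passage to the limit.** Suppose that precision fails for meshes $h_j\to0$, with runs of durations $T_j$, signals $\sigma_j$ and solutions $z_j$. Choose piecewise constant curves $\xi_j$ such that $\xi_j(t)$ lies in a cell occupied at time $t$. Extend $\xi_j$ and $\sigma_j$ constantly to $[0,T]$, and regard $\sigma_j$ as taking values in the vertices of $\Lambda$.

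By (3) and the Arzelà–Ascoli argument, we may pass to a subsequence such that $T_j\to T^*$, the curves $\xi_j,z_j$ converge uniformly to Lipschitz curves $\xi,z$, and $\sigma_j$ converges weak\* to some $\lambda(\cdot)$. Then
$$
\dot z=f_{\lambda(t)}(z),\qquad z(0)=\xi(0),\qquad |\xi(T^*)-z(T^*)|\ge\varepsilon. \tag{4}
$$
Define the Lipschitz function
$$R(t)=\xi(t)-\xi(0)-\int_0^tf_{\lambda(t')}(\xi(t'))\,dt'.$$

Let $Z$ consist of $0$ and those $s\in(0,T^*)$ at which $\xi$ is not locally constant. We claim that, for each $s\in Z$, every group has a member $\varphi$ with
$$
\int_s^td\varphi(\xi)\dot R\,dt'\le\int_s^tD(\varphi,\xi)\,dt'\qquad(s<t<T^*). \tag{5}
$$
If $s>0$, the group has a member for which $\varphi\circ\xi$ is not locally constant at $s$. Between resets, $\varphi\circ\xi_j$ varies by at most $h_j$. Hence this family has resets at times $s_j\to s$. If $s=0$, take any member and the initial moments $s_j=0$.

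Apply (2) from $s_j$ to $t$. Its integrand is at most $\dot\varphi_{\sigma_j}(\xi)+D_j$, where
$$D_j(t')=\max_g\Big(\max_{S_j(t')}\dot\varphi_g-\dot\varphi_g(\xi(t'))\Big).$$
The functions $D_j$ are uniformly bounded, and $\limsup_jD_j\le D(\varphi,\xi)$ pointwise by compactness. Weak\* convergence and the reverse Fatou lemma give (5).

**The bound on $R$.** Let $s\in Z$ be a point where $R$ is differentiable. Divide (5) by $t-s$ and let $t\downarrow s$. By upper semicontinuity of $D$, every group has a member that does not detect $\dot R(s)$ at $\xi(s)$. So $|\dot R(s)|<\eta$ by (∗).

The set $[0,T^*)\setminus Z$ is a disjoint union of intervals $(s,s')$ with $s\in Z$, and $\xi$ is constant on each. For $t\in(s,s')$, inequality (5) says that every group has a member that does not detect $(R(t)-R(s))/(t-s)$ at $\xi(s)$. So $|R(t)-R(s)|\le\eta(t-s)$.

Adding the integrals of $\dot R$ over $Z$ and over these intervals gives $|R(t)|\le\eta t$ on $[0,T^*]$. Gronwall's inequality yields $|\xi(T^*)-z(T^*)|\le\eta Te^{KT}$, contradicting (4). ∎

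**Corollary 1.** *If, at every $x\in X$, every $w\ne0$ is detected by some transversal function, then $\Gamma$ is refinable.*

*Proof.* Detection by a fixed function is an open condition on $(x,w)$. Compactness gives an $\eta$-separating set for every $\eta>0$. ∎

### 4.3 Generation of Partitioning Functions

Strict bounds on a level set can be turned into nearly exact bounds by a local modification.

**Definition 6 (Tight Covector).** A transversal function $\varphi$ *witnesses* $a\in\mathbb R^m$ at $x$ if, for all $g$, we have $a_g\dot\varphi_g>0$ on $X$ and $M_g(\varphi,x)<a_g$. The set of vectors witnessed at $x$ is $\mathcal A(x)$. A covector $p$ is *tight* at $x$ if $(pf_g(x))_{g\in\mathbf m}\in\mathcal A(x)$.

Both $\mathcal A(x)$ and the set of tight covectors are open. Moreover, (1) fails exactly when some $a\in\mathcal A(x)$ has $a\cdot\lambda<0$.

**Lemma 2.** *Let $\varphi_0$ witness $a$ at every point of a compact set $Q\subset X$. Let $p(x)$ be a continuous covector field on $Q$ with $p(x)f_g(x)=a_g$ for all $g$. Then there is an integer $N$ with the following property. For every $\delta>0$ there are $N$ transversal functions such that, at each $x\in Q$, one of them satisfies*
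$$|d\varphi(x)-p(x)|\le\delta,\qquad D(\varphi,x)\le\delta.$$

*Proof.* For $z\in Q$, consider the convex set
$$P_z=\{q\mid qf_g(z)\le a_g\text{ and }qf_g(z)/a_g\ge\gamma\text{ for all }g\}.$$
By compactness, there are $\gamma\in(0,1]$ and $\theta>0$ such that each $P_z$ contains the closed $\theta$-ball about $d\varphi_0(z)$. It also contains $p(z)$.

Put $v_z=p(z)-d\varphi_0(z)$ and $\rho=\theta/(8\theta+8\max_Q|v_z|)$. Let $\beta_z$ be the convolution of
$$y\mapsto\max\{0,\min\{\theta/4+v_zy,\ \theta(3/4-|y|)\}\}$$
with a smooth probability density supported in $\mathbb B(0,\rho)$. The displayed function equals $\theta/4+v_zy$ for $|y|\le2\rho$. Almost everywhere, its differential is $v_z$ or has norm at most $\theta$. Consequently:

- $0\le\beta_z\le\theta$, and $\beta_z$ has compact support in $\mathbb B(0,1)$;
- $d\beta_z=v_z$ on $\mathbb B(0,\rho)$;
- $d\varphi_0(z)+d\beta_z(y)\in P_z$ for all $y$.

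For $s>0$, choose a maximal $\rho s$-separated subset of $Q$. By comparing volumes, at most $N=\lceil(1+4/\rho)^n\rceil$ of its points lie within $2s$ of any one of them. It can therefore be colored with $N$ colors so that points of equal color are more than $2s$ apart. For each color, define
$$\varphi(y)=\varphi_0(y)+\sum_{z\text{ of this color}}s\,\beta_z\big((y-z)/s\big).$$

On each ball $\mathbb B(z,s)$ in this sum, $d\varphi$ is within $O(s)$ of $P_z$. For small $s$, the function $\dot\varphi_g$ thus has the sign of $a_g$ there and is at most $a_g+O(s)$. Outside the balls, $\varphi$ agrees locally with $\varphi_0$. Hence $\varphi$ is transversal.

Suppose that $x\in Q$, that $y\in X$ lies outside the balls, and that $\varphi(y)=\varphi(x)$. Then $|\varphi_0(y)-\varphi_0(x)|\le\theta s$. The witness property and compactness give $\dot\varphi_g(y)<a_g$ for small $s$. Thus $M_g(\varphi,x)\le a_g+O(s)$ uniformly on $Q$.

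Finally, each $x\in Q$ lies in some ball $\mathbb B(z,\rho s)$. For the color of $z$, we have $d\varphi(x)=p(z)+O(s)$ and $\dot\varphi_g(x)=a_g+O(s)$. Both conclusions follow for small $s$. ∎

Taking $Q=\{x\}$ gives the following consequence.

(†) If $p$ is tight at $x$ and $pw>0$, then some transversal function detects $w$ at $x$.

**Theorem 1.** *If a smooth function $\varphi_0$ satisfies $d\varphi_0f_g<0$ on $X$ for all $g$, then $\Gamma$ is refinable.*

*Proof.* Fix $x$. The set $P=\{p\mid pf_g(x)<0\text{ for all }g\}$ is open and nonempty. Each $p\in P$ is tight, with witness $c\varphi_0$ for large $c$. Each $p\in-P$ is tight, with witness $-c\varphi_0$ for small $c>0$. For any $w\ne0$, some $p\in P\cup-P$ has $pw>0$. Apply (†) and Corollary 1. ∎

### 4.4 Independent Vector Fields

We next describe $\mathcal A(x)$ in terms of trajectories.

**Definition 7 (Recurrence).** Let $\mathcal V$ be a nonempty finite set of smooth vector fields. An *$\epsilon$-curve* is a piecewise $C^1$ curve $z$ of positive duration that stays at distance less than $\epsilon$ from $X$ and, on each closed piece, satisfies $|\dot z-v(z)|<\epsilon$ for some $v\in\mathcal V$. A point $x\in X$ is *$\mathcal V$-recurrent* if it lies on a closed $\epsilon$-curve for every $\epsilon>0$.

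**Lemma 3.** *A point $x\in X$ fails to be $\mathcal V$-recurrent if and only if there is a smooth $\tau$ with $\tau(x)=0$ and $d\tau\,v<0$ on $X\cap\tau^{-1}(0)$ for all $v\in\mathcal V$.*

*Proof.* Given $\tau$, compactness shows that, for small $\epsilon$, an $\epsilon$-curve can meet $\tau^{-1}(0)$ only with $\tau$ strictly decreasing. So no closed $\epsilon$-curve contains $x$.

Conversely, fix $\epsilon$ such that no closed $\epsilon$-curve contains $x$. The endpoints of $\epsilon$-curves starting at $x$ form an open set $\Omega$, and $x\notin\Omega$. Choose $\delta>0$ such that, for $y\in X$ and $v\in\mathcal V$, every segment in $\mathbb B(y,\delta)$ with constant velocity $e\in\mathbb B(v(y),\epsilon/2)$ is an $\epsilon$-curve. The indicator of $\Omega$ is nondecreasing along these segments.

Let $\tau_0$ be a mollification of this indicator with radius less than $\delta/2$. For $y'\in\mathbb B(y,\delta/2)$, we have $d\tau_0(y')e\ge0$ for all such $e$. Hence $d\tau_0(y')v(y)>0$ whenever $d\tau_0(y')\ne0$.

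For small $t>0$, the ball $\mathbb B(x+tv(x),t\epsilon/2)$ lies in $\Omega$, whereas $\mathbb B(x-tv(x),t\epsilon/2)$ is disjoint from it. With a small enough mollification radius, $\tau_0$ therefore takes both values $0$ and $1$ on $\mathbb B(x,\delta/2)$. By Sard's theorem, it takes a regular value at some $x'$ in this ball. Set $\tau(y)=\tau_0(x')-\tau_0(y+x'-x)$. ∎

For $a\in\mathbb R^m$ with nonzero entries, put $v_g=f_g/a_g$ and
$$\mathcal W_a=\{-v_g\mid g\in\mathbf m\},\qquad \mathcal V_a=\mathcal W_a\cup\{v_g-v_{g'}\mid a_g>0>a_{g'}\}.$$

**Lemma 4.** *Such a vector $a$ belongs to $\mathcal A(x)$ if and only if no point of $X$ is $\mathcal W_a$-recurrent and $x$ is not $\mathcal V_a$-recurrent.*

*Proof.* A witness $\varphi$ satisfies $d\varphi\,v_g>0$ on $X$. On its level set through $x$, it satisfies $d\varphi\,v_g<1<d\varphi\,v_{g'}$ whenever $a_g>0>a_{g'}$. Lemma 3 gives both conditions.

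For the converse, call $\chi$ a *cutoff* if it is smooth, nondecreasing, equal to the identity near $0$, and has derivative supported in a sufficiently small neighborhood of $0$. Apply Lemma 3 to $\mathcal W_a$ at any $y\in X$, and compose the result with a cutoff. This gives a function whose derivatives along all $v_g$ are nonnegative on $X$ and positive near $y$. A finite sum of such functions is a function $\varphi_0$ with $d\varphi_0v_g>0$ on $X$.

Now take $\tau$ from Lemma 3 for $\mathcal V_a$ at $x$, and let $\Sigma=X\cap\tau^{-1}(0)$. On $\Sigma$, all $d\tau\,v_g$ are positive, and $d\tau\,v_g<d\tau\,v_{g'}$ whenever $a_g>0>a_{g'}$. At each point of $\Sigma$, the numbers $\rho>0$ with $\rho\,d\tau f_g<a_g$ for all $g$ therefore form a nonempty open interval. Using a partition of unity, multiply $\tau$ by a smooth positive function so that $d\tau f_g<a_g$ on $\Sigma$.

For a cutoff $\chi$ and $c>0$, put $\varphi=\chi\circ\tau+c(\varphi_0-\varphi_0(x))$. Then $d\varphi\,v_g>0$ on $X$. On $X\cap\varphi^{-1}(0)$, we have $\tau=O(c)$ and $d\varphi=d\tau+O(c)$. So $\varphi$ witnesses $a$ at $x$ for small $c$. ∎

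**Theorem 2.** *Suppose that $f_1(x),\dots,f_m(x)$ are linearly independent at every $x\in X$. The following are equivalent.*

- **(a)** *$\Gamma$ is refinable.*
- **(b)** *$\Gamma$ has no stall.*
- **(c)** *For all $x\in X$ and $\lambda\in\Lambda$, there is $a\in\mathbb R^m$ with nonzero entries and $a\cdot\lambda<0$ such that no point of $X$ is $\mathcal W_a$-recurrent and $x$ is not $\mathcal V_a$-recurrent.*
- **(d)** *There is $k$ such that, for all $\varepsilon,T>0$, some abstraction with at most $k$ clocks is $(\varepsilon,T)$-precise.*

*Proof.* Clearly (d) implies (a), and (a) implies (b) by Proposition 1. By independence, $f_\lambda(x)\neq0$ for all $x$ and $\lambda$. Hence (b) and (c) are equivalent by Lemma 4. It remains to derive (d) from (b).

Fix $x$. For every $\nu\in\mathbb R^m\setminus\{0\}$, some $a\in\mathcal A(x)$ has $a\cdot\nu>0$. If $\nu\le0$, this follows from (b) with $\lambda$ proportional to $-\nu$. In particular, a transversal function exists. If some $\nu_g>0$, choose the sign of this function so that $\dot\varphi_g>0$. It then witnesses vectors with $a_g$ arbitrarily large and the other entries fixed.

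Let $F(x)$ be the matrix with columns $f_g(x)$. Every equation $pF(x)=a$ is solvable. We claim that each unit vector $w$ has a tight covector $p$ with $pw>0$. If $w=F(x)\nu$, use the vector $a$ just found. Otherwise, take any tight covector and add a suitable covector that annihilates $F(x)$.

Put $a=pF(x)$, and extend $p$ by
$$p(y)=p+(a-pF(y))F(y)^\dagger,$$
where $F(y)^\dagger$ is the Moore–Penrose left inverse. This field is continuous, and $p(y)F(y)=a$. There are compact neighborhoods $Q$ of $x$ in $X$ and $W$ of $w$ in the unit sphere such that one function witnesses $a$ throughout $Q$, and $p(y)w'\ge\gamma>0$ on $Q\times W$.

Finitely many such products cover all pairs $(x,w)$, and we may use a common $\gamma$. Given $\eta>0$, choose $\delta>0$ with $(\gamma-\delta)\eta>\delta$, and apply Lemma 2 to each product. The resulting functions form an $\eta$-separating set whose size is bounded independently of $\eta$. Proposition 2 gives (d). ∎

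## 5. Linear Systems

This section turns the question into a test on eigenvectors. Let
$$f_g(x)=Ax+Bu_g,\qquad u_g\in\mathbb R^r,$$
with $(A,B)$ controllable. Then $pB\ne0$ for every left eigenvector $p$ of $A$. Independence of the fields is no longer assumed.

For a non-real eigenvalue $\mu$, let $E_\mu$ be the real generalized eigenspace of $\{\mu,\bar\mu\}$, and let $\pi_\mu$ be its spectral projection.

**Definition 8 (Partner).** A real left eigenvector $p$, with $pA=\kappa p$, is a *partner* of $\mu$ if both of the following hold.

1. $\pi_\mu B=b\,pB$ for some $b\in E_\mu$.
2. Either $\kappa\operatorname{Re}\mu>0$, or else $\kappa=0\ne\operatorname{Re}\mu$ and $p=p'A$ for some covector $p'$.

The first condition says that the two modes are driven by the same scalar combination of inputs. It is automatic if $r=1$. The last alternative in the second condition says that $p$ starts a Jordan chain of length at least two at zero.

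We use Brammer's theorem [12] in the following form. Let $\Omega\ni0$ be a compact convex input set with nonempty interior. Suppose that a controllable pair $(A,B)$ has no real left eigenvector $p$ with $pBu\le0$ for all $u\in\Omega$. Then every point near $0$ can be steered to $0$ by measurable inputs in $\Omega$. By time reversal, every point near $0$ can also be reached from $0$.

**Lemma 5.** *Suppose that $\mu$ has no partner, and that $r=1$ or $\mu$ is simple. Let $x^*\ne0$ be the real part of a right eigenvector for $\mu$. There is $R_0$ such that, for every unit covector $\alpha$ on $\mathbb R^r$ and every $\epsilon>0$, the system $\dot x=Ax+Bu$ has a closed trajectory of positive duration through $x^*$ with*
$$|x(t)|\le R_0,\qquad|u(t)|\le R_0,\qquad\alpha u(t)\le\epsilon.$$

*Proof.* If $\operatorname{Re}\mu=0$, take $u=0$. Replacing $(A,B)$ by $(-A,-B)$ reverses trajectories and preserves partners. We may therefore assume $\operatorname{Re}\mu<0$, and also $\epsilon\le1$. Let $E^+$ be the sum of $\ker A$ and the unstable subspace of $A$.

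**From $x^*$ to $E^+$.** Fix $z=z_0+z_1\in E^+$, where $Az_0=0$ and $z_1$ is unstable. By controllability, any $v$ can be steered to any $v'$ in unit time, with state and input of size $O(|v|+|v'|)$.

Let $x^*$ decay with $u=0$, and then steer it to $0$ by a small input. Move along the equilibria $(j/N)z_0$, $j=0,\dots,N$, with inputs of size $O(1/N)$. For large $t$, steer from $z_0$ to $z_0+e^{-tA}z_1$ by a small input, and then apply $u=0$ for time $t$. This reaches $z$ with $|u|\le\epsilon$, and the state is bounded independently of $\epsilon$.

**From $E^+$ to $x^*$.** Fix a unit covector $\alpha_0$. We show that some $z\in E^+$ can be steered to $x^*$ with $\alpha u\le0$, with bounds uniform for $\alpha$ near $\alpha_0$. Compactness of the unit sphere then completes the proof.

Suppose first that $\pi_\mu B$ does not vanish on $\ker\alpha_0$. Then $r>1$, so $E_\mu$ is a plane. For $\alpha$ near $\alpha_0$, choose $u_\alpha\in\ker\alpha$ continuously with $\pi_\mu Bu_\alpha\ne0$. Then
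$$x^*=(c_1\pi_\mu+c_2A\pi_\mu)Bu_\alpha,$$
with $c_1,c_2$ continuous in $\alpha$.

Every real polynomial in $A$ equals $\int_0^1e^{(1-t)A}s(t)\,dt$ for some continuous scalar function $s$. Indeed, a linear functional annihilating all these integrals annihilates every power of $A$. Choose such functions $s_1,s_2$ for the polynomials $\pi_\mu$ and $A\pi_\mu$. The input $(c_1s_1+c_2s_2)u_\alpha$ lies in $\ker\alpha$ and steers $z=0$ to $x^*$.

Suppose instead that $\pi_\mu B$ vanishes on $\ker\alpha_0$. The quotient system on $\mathbb R^n/E^+$ is controllable. Its real left eigenvectors are those of $A$ that annihilate $E^+$. Each has a negative eigenvalue, or has eigenvalue zero and annihilates $\ker A$. Each therefore satisfies condition 2 of Definition 8. None can have $pB$ parallel to $\alpha_0$, since it would then be a partner.

Apply Brammer's theorem to the quotient with $\Omega=\{|u|\le1,\ \alpha_0u\le0\}$. After scaling, every point of the quotient is reachable from $0$ by a bounded input with $\alpha_0u\le0$. Choose such inputs for the vertices of a simplex containing the class of $x^*$ in its interior. By waiting at $0$, give them a common duration.

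Subtract $\delta\alpha_0^{\mathsf T}$ from each input. For small $\delta>0$, the new endpoints still surround the class of $x^*$. A convex combination $u$ therefore reaches this class and satisfies $\alpha_0u\le-\delta$. Thus $\alpha u\le0$ for all $\alpha$ near $\alpha_0$. In $\mathbb R^n$, this input steers some $z\in E^+$ to $x^*$. ∎

**Theorem 3.** *Let $(A,B)$ be controllable.*

1. *Suppose that every non-real eigenvalue has a partner. Let $\mathcal P$ consist of one partner for each, together with the eigenvectors in a left Jordan basis for the real eigenvalues. If $pf_g$ has no zero in $X$ for any $p\in\mathcal P$ and $g\in\mathbf m$, then $\Gamma$ is refinable.*
2. *Suppose that a non-real eigenvalue $\mu$ has no partner, and that $r=1$ or $\mu$ is simple. If $0\in\operatorname{int}X$ and $0\in\operatorname{int}\operatorname{conv}\{u_g\}$, then $\Gamma$ has a stall and is not refinable.*

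*Proof of part 1.* Fix $x_0\in X$ and $w\ne0$. By Corollary 1, it suffices to detect $w$ at $x_0$.

**Real modes.** Suppose that $w$ is not annihilated by some chain $p_0,\dots,p_{k-1}$ of the chosen Jordan basis. Here $p_0A=\kappa p_0$ and $p_jA=\kappa p_j+p_{j-1}$ for $j\ge1$. For $q_c=\sum_{j<k}c^jp_j$, we have
$$q_cA=(\kappa+c)q_c-c^kp_{k-1}.$$
For small $c>0$, the functions $\varphi(x)=\pm q_cx$ are transversal, and this identity gives $D(\varphi,x_0)=O(c^k)$. On the other hand, $q_cw$ is a nonzero polynomial in $c$ of degree less than $k$. One of the two functions therefore detects $w$ for small $c$.

**Oscillatory modes.** Otherwise, $w$ is annihilated by all generalized left eigenvectors of real eigenvalues, and $\pi_\mu w\ne0$ for some $\mu$. Let $p\in\mathcal P$ be its partner, with $\kappa$ and $b$ as in Definition 8. Put
$$y=p(x-x_0),\qquad \omega=\pi_\mu x-yb-\kappa(px_0)(A|_{E_\mu})^{-1}b.$$
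The input cancels in the derivative of $\omega$. With $b'=(A-\kappa I)b$, every control gives
$$
\dot y=pf_g(x_0)+\kappa y,\qquad\dot\omega=A\omega+yb'. \tag{6}
$$
Write $\omega_0=\omega(x_0)$. Note that $pw=0$ and $d\omega\,w=\pi_\mu w$.

For a fixed smooth $\psi$ on $E_\mu$, the function $\varphi=y+c(\psi(\omega)-\psi(\omega_0))$ is transversal for small $c>0$. On its level set through $x_0$, equation (6) gives
$$
\dot\varphi_g=pf_g(x_0)+c\big[d\psi(\omega)A\omega-\kappa(\psi(\omega)-\psi(\omega_0))\big]+O(c^2). \tag{7}
$$

*Case 1: $\omega_0=0$.* Take $\psi(\omega)=s\beta(\omega/s)$, where $\beta$ is smooth and compactly supported with $d\beta(0)\pi_\mu w=1$. The bracket in (7) is $O(s)$ uniformly. Hence $D(\varphi,x_0)\le Csc+O(c^2)$, with $C$ independent of $s$, whereas $d\varphi(x_0)w=c$. Choosing first $s$ and then $c$ small detects $w$.

For the remaining cases, let $\varsigma$ be the sign of $\operatorname{Re}\mu$. Choose a positive definite quadratic form $V$ on $E_\mu$ and $\gamma>0$ such that $\varsigma\,dV(\omega)A\omega\ge\gamma V(\omega)$. Put $V_0=V(\omega_0)>0$. It suffices to find a tight covector that annihilates $w$. Since tightness is open, a nearby tight covector is then positive on $w$, and (†) applies.

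*Case 2: $\omega_0\ne0$ and $\kappa\operatorname{Re}\mu>0$.* Take $\psi=-\varsigma V^N$, where the integer $N$ satisfies $N\gamma\ge|\kappa|$. The bracket in (7) is at most
$$-N\gamma V^N+|\kappa|(V^N-V_0^N)\le-|\kappa|V_0^N<0.$$
Thus $M_g(\varphi,x_0)<pf_g(x_0)$ for small $c$, and $p$ is tight.

*Case 3: $\omega_0\ne0$, $\kappa=0$ and $p=p'A$.* Put
$$q=p+\varsigma c^{3/2}p',\qquad\varphi=q(x-x_0)-\varsigma c\,(V(\omega)-V_0).$$
Since $p'A^2=0$, we have $qw=0$. For small $c$, both $\dot\varphi_g$ and $qf_g$ have the sign of $pf_g$ on $X$. On the level set through $x_0$, we have $y=\varsigma c(V-V_0)+O(c^{3/2})$. Therefore
$$
\begin{aligned}
\dot\varphi_g-qf_g(x_0)&=\varsigma c^{3/2}y-\varsigma c\,dV(\omega)(A\omega+yb')\\
&\le c^{5/2}(V-V_0)-c\gamma V+C(c^3+c^2\sqrt V).
\end{aligned}
$$
Now $Cc^2\sqrt V\le c\gamma V/2+C^2c^3/(2\gamma)$, and $c^{5/2}\le c\gamma/2$ for small $c$. The right side is thus at most $-c^{5/2}V_0+O(c^3)<0$. Hence $q$ is tight. ∎

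*Proof of part 2.* Choose $\lambda\in\Lambda$ with positive entries and $\sum_g\lambda_gu_g=0$. Since the $u_g$ affinely span $\mathbb R^r$, there is a linear map $\nu:\mathbb R^r\to\mathbb R^m$ with
$$\sum_g\nu_g(u)=0,\qquad\sum_g\nu_g(u)u_g=u.$$
Choose $\rho>0$ such that $\lambda+\nu(u)\in\Lambda$ for $|u|\le\rho$.

Take $x^*$ and $R_0$ from Lemma 5. Fix $s>0$ such that $sR_0\le\rho$ and $X$ contains the closed ball of radius $sR_0$ about $0$. We show that $(x,\lambda)$ is a stall for $x=sx^*$. First, $f_\lambda(x)=Ax\ne0$.

Suppose that a transversal $\varphi$ has $\sum_g\lambda_gM_g=-2\gamma<0$, where $M_g=M_g(\varphi,x)$. Put $\ell u=\sum_g\nu_g(u)M_g$. For $|u|\le\rho$ and $y\in X$ with $\varphi(y)=\varphi(x)$,
$$
d\varphi(y)(Ay+Bu)=\sum_g(\lambda_g+\nu_g(u))\dot\varphi_g(y)\le-2\gamma+\ell u. \tag{8}
$$
Write $\ell=|\ell|\alpha$ with $|\alpha|=1$. Apply Lemma 5 with $s|\ell|\epsilon\le\gamma$, and scale the trajectory by $s$. This gives a closed trajectory in $X$ through $x$ with $|u|\le\rho$ and $\ell u\le\gamma$.

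By (8) and compactness, the derivative of $\varphi$ along this trajectory is at most $-\gamma/2$ at almost all times when $\varphi$ is near $\varphi(x)$. So $\varphi$ falls below its initial value and cannot return. This contradiction proves (1), and Proposition 1 applies. ∎

**Corollary 2.** *Let $(A,B)$ be controllable, and suppose that $r=1$ or all non-real eigenvalues are simple. There is a finite union $\mathcal H$ of hyperplanes through $0$ in $\mathbb R^r$ with the following property. If no $u_g$ lies in $\mathcal H$, if $0\in\operatorname{int}\operatorname{conv}\{u_g\}$, and if $X$ is a sufficiently small neighborhood of $0$, then $\Gamma$ is refinable if and only if every non-real eigenvalue has a partner.*

*Proof.* If all partners exist, let $\mathcal H$ be the union of the hyperplanes $\ker pB$ for $p\in\mathcal P$. Then $pf_g(0)\ne0$, so part 1 applies for small $X$. Otherwise, let $\mathcal H$ be a hyperplane containing $\ker B$. Then no $f_g$ vanishes near $0$, and part 2 applies. ∎

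## 6. Illustrative Examples

The criteria are now applied to oscillators and to two vehicle models.

**Example 1 (Oscillators).** Consider a controllable single-input system with $u=\pm1$ on a small neighborhood of the origin. Corollary 2 gives the following answers.

| Characteristic polynomial | Refinable |
|---|---|
| $s^2+s+1$ | no |
| $(s+1)(s^2+s+1)$ | yes |
| $(s-1)(s^2+s+1)$ | no |
| $s(s^2+s+1)$ | no |
| $s^2(s^2+s+1)$ | yes |

The first system is incrementally stable, yet all its abstractions share a positive lower bound on their error. It is a quotient of the second. Adding a state can therefore achieve a precision that no number of additional clocks can.

**Example 2 (Planar Double Integrator).** The vehicle in [1] consists of two double integrators. Let its controls be finitely many nonzero constant accelerations $u_g$. Choose two independent directions in the plane, neither orthogonal to any $u_g$. The velocities and positions along these directions form a left Jordan basis, and each $pf_g$ with $p\in\mathcal P$ is a nonzero constant. By Theorem 3, the system is refinable on every $X$.

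**Example 3 (Dubins Vehicle).** In coordinates $(x_1,x_2,\vartheta)\in\mathbb R^3$, let $f_\pm=(\cos\vartheta,\sin\vartheta,\pm1)$. These fields are pointwise independent. If $\lambda_+\ne\lambda_-$, one of the functions $\pm\vartheta$ violates (1). If $\lambda_+=\lambda_-$, consider a point with heading $\vartheta_0$ and take
$$\varphi=\vartheta-c(x_1\cos\vartheta_0+x_2\sin\vartheta_0).$$
On the level set through this point, $\vartheta-\vartheta_0=O(c)$. Thus $M_\pm\le\pm1-c/2$ for small $c>0$, and (1) fails again. By Theorem 2, a number of clocks depending only on $X$ gives every precision on every finite horizon.

## 7. Conclusion

We have determined, for two classes of systems, when the timed games of [1] can be made arbitrarily precise under arbitrary switching. For pointwise independent vector fields, stalls are the only obstruction, and in their absence a bounded number of clocks suffices. The number of locations still grows with the precision. For the linear systems of Corollary 2, the obstruction is an oscillatory mode without a partner.

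We have not settled the linear case with several inputs and repeated non-real eigenvalues, where the partner condition is only shown to be sufficient. The number of clocks required for dependent vector fields also remains open.
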